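# SIGNAL RECOVERY FROM GROUPED IRREGULAR SAMPLES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Linear recovery of a band-limited signal of bounded energy is studied when noisy samples, taken at arbitrary known instants, are first merged into blocks of consecutive observations. The noise is uncorrelated, with variance at most the peak power allowed by the energy bound. For every sampling pattern and $0<\eta\le1$ we construct $O(d/\sqrt\eta)$ positively weighted block sums from which any linear reconstruction can be matched, up to a factor $1+\eta$ in the mean square error. Here $d$ is the effective dimension of the pattern. For $\eta\le1/8$, every linear compression with this property must retain at least a constant multiple of $d$ numbers. For small $\eta$, and long windows with sufficiently many samples, we also find the exact worst-case order of the number of blocks for three types of grouping. The factor $1/\sqrt\eta$ is necessary, unweighted sums lose a logarithmic factor, and uniform grids can lose a factor as large as the square root of the sample size.

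**KEYWORDS:** band-limited signals, irregular sampling, data grouping, effective dimension, de Branges spaces, lower bounds

## 1. SIGNAL RECOVERY AND DATA GROUPING

Let $\mathrm{BL}(\Omega)$ be the class of real signals of finite energy with spectrum in $[-\Omega,\Omega]$. We choose the units of time and amplitude so that the unknown signal belongs to
$$\mathcal B=\{f\in \mathrm{BL}(\pi):\ \|f\|\le1\},$$
where $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. The Nyquist interval then has length one, and $f(t)=\langle f,\varphi_t\rangle$, where $\varphi_t(x)=\operatorname{sinc}(\pi(x-t))$ and $\operatorname{sinc}x=\sin x/x$. We observe
$$y_j=f(t_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$
The instants $t_1<\dots<t_n$ are known and otherwise arbitrary. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Throughout the paper we assume that
$$\gamma=\sigma^{-2}\ge1 .$$
This can always be arranged by enlarging the energy bound before normalizing.

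A *grouping* is a partition of $\{1,\dots,n\}$ into nonempty blocks $J_1,\dots,J_N$ of consecutive indices, together with real weights $w_j$. It replaces (1) by
$$\hat y_k=\sum_{j\in J_k}w_jy_j,\qquad k=1,\dots,N. \tag{2}$$
The blocks and weights may depend on the instants and on $\sigma$, but not on the observations. A grouping is *simple* if all weights equal one. It is *uniform* if its blocks are the occupied cells of an equidistant grid, with any grid size, offset and weights.

Pawlak and Stadtmüller [1] examined uniform groupings for $t_j=j\tau$ and signals satisfying
$$|f(t)|\le a|t|^{-(r+1)},\qquad r\ge0. \tag{3}$$
With a weight function of order $p\ge2$, they retain the error rate of their ungrouped estimator using $N$ of order $n^{(p+r+1)/(p(2r+3))}\le n^{1/2}$. They close by remarking that the results extend to certain irregular sampling sequences. In this paper we determine how far such an extension can go. Two difficulties arise.

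- (a) Where the pattern has gaps, information about the signal may be carried by small differences between samples in a tight cluster. Adding these samples destroys it.
- (b) Clusters may occur on many scales, so that no single block length is appropriate.

The loss caused by grouping in linear regression is a classical subject, see [2]. We refer to [3], [4] for recovery of band-limited signals from local averages under a bound on the gaps. Compression of general kernel regression problems to their statistical dimension is studied in [5]; the Gaussian and Hadamard sketches used there mix all the samples. A similar dimension governs the number of samples needed when the instants can be chosen [6]. Sparse block summaries like (2), with numerically optimized weights, are used for Gaussian processes in [7]. We know of no earlier bound that reaches the effective dimension, for every sampling pattern, with disjoint blocks of consecutive samples.

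## 2. THE NUMBER OF BLOCKS REQUIRED FOR A GIVEN ACCURACY

Any linear compression of $y=(y_1,\dots,y_n)$ is described by a subspace $V\subset\mathbb R^n$: the linear statistics that remain available are $b\cdot y$, $b\in V$. For (2) we have $\dim V\le N$. As in [1], we consider linear reconstruction methods. Put
$$R_V(t)=\min_{b\in V}\ \sup_{f\in\mathcal B}E\,(b\cdot y-f(t))^2,\qquad R(t)=R_{\mathbb R^n}(t).$$
We call the compression *$\eta$-accurate* if
$$R_V(t)\le(1+\eta)R(t)\quad\text{for all }t\in\mathbb R. \tag{4}$$
We call it *$\eta$-lossless* if for every $b\in\mathbb R^n$ there is $b'\in V$ such that
$$E\,(b'\cdot y-\theta)^2\le(1+\eta)\,E\,(b\cdot y-\theta)^2\quad\text{for all }f\in\mathcal B,\ \theta\in\mathbb R. \tag{5}$$
Property (5) compares the errors signal by signal, for any target $\theta$, and implies (4). Our constructions satisfy (5), whereas our lower bounds assume only (4).

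Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of the matrix $\big(\gamma\operatorname{sinc}(\pi(t_i-t_j))\big)_{i,j}$. The effective dimension of the pattern is
$$d=\sum_{i=1}^n\frac{\kappa_i}{1+\kappa_i}.$$
Below, $c$, $C$ and the constants implicit in $\asymp$ are positive and absolute.

**Theorem 1** *For every sampling pattern and every $0<\eta\le1$ there is an $\eta$-lossless grouping with positive weights and*
$$N\le C\,\frac d{\sqrt\eta}.$$
*There is also a simple $\eta$-lossless grouping with*
$$N\le C\,\frac d{\sqrt\eta}\,\log\Big(2+\frac{n\sqrt\eta}{d}\Big).$$

**Theorem 2** *For every sampling pattern, every $\frac18$-accurate linear compression satisfies $\dim V\ge cd$.*

Hence, for fixed $\eta\le1/8$, positive averages of consecutive samples compress every individual pattern as well as any linear method, up to a factor depending only on $\eta$. No density, separation or gap condition is needed.

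The next result shows that both the weights and the unequal block lengths are essential. Let $N_{\rm w}$ be the smallest number such that every pattern of at most $n$ instants in $[0,T]$ has an $\eta$-accurate grouping with at most $N_{\rm w}$ blocks. Define $N_{\rm s}$ and $N_{\rm u}$ in the same way for simple and for uniform groupings.

**Theorem 3** *There is an absolute constant $\eta_0>0$ such that, if*
$$0<\eta\le\eta_0,\qquad T\ge\max\{4,\ 2\log(\gamma n)\},\qquad n\ge T/\sqrt\eta, \tag{6}$$
*then*
$$N_{\rm w}\asymp\frac T{\sqrt\eta},\qquad N_{\rm s}\asymp\frac T{\sqrt\eta}\log\Big(2+\frac{n\sqrt\eta}T\Big),\qquad N_{\rm u}\asymp\min\Big\{n,\ \frac{T\sqrt{\gamma n}}{\sqrt\eta}\Big\}.$$

To compare with [1], fix $\sigma$ and $\eta\le\eta_0$, and take the window length $T=n^{1/(2r+3)}$ corresponding to the error rate obtained there. The three orders become
$$n^{1/(2r+3)},\qquad n^{1/(2r+3)}\log n,\qquad n^{1/2+1/(2r+3)}.$$
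Signals satisfying (3) have uniformly bounded energy, since $\|f\|^2=\sum_k f(k+\frac12)^2$. Thus, for any instants in such a window, $O(n^{1/(2r+3)})$ blocks preserve the accuracy of every linear method on the class (3). This is fewer than the number used in [1] for regular sampling, for every finite $p$.

The lower bounds concern the class $\mathcal B$ and criterion (4), and those in Theorem 3 use clustered patterns. They leave open the use of uniform grids for special irregular sequences, as suggested in [1]. We have not optimized the constants or the cost of computing the weights. Once the weights are known, (2) needs one multiplication and one addition per sample.

## 3. CONSTRUCTION OF THE BLOCKS

We use the standard bounds
$$|f(z)|\le e^{\pi|\operatorname{Im}z|}\|f\|,\qquad |f^{(i)}(t)|\le\pi^i\|f\|, \tag{7}$$
valid for $f\in\mathrm{BL}(\pi)$, complex $z$ and real $t$. Let $Sf=(f(t_j))_{j\le n}$, and let $\Pi$ be the orthogonal projection onto $V$. Define
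$$Q(f)=\|f\|^2+\gamma|Sf|^2,\qquad Q_V(f)=\|f\|^2+\gamma|\Pi Sf|^2,$$
$$\Delta(f)=Q(f)-Q_V(f)=\gamma\operatorname{dist}(Sf,V)^2 .$$
Write $Q(f,g)$ for the inner product associated with $Q$, and $K_t$ for its reproducing kernel. Thus $Q(f,K_t)=f(t)$ and $K_t(x)=K_x(t)$.

**Lemma 1**

*(i) $R_V(t)=\max_{f\in\mathrm{BL}(\pi)}\{2f(t)-Q_V(f)\}\le1$, and $R(t)=K_t(t)=Q(K_t)$.*

*(ii) $\int(1-R_V)\,dt\le\dim V$ and $\int(1-R)\,dt=d$.*

*(iii) If $\Delta\le\eta Q_V$ on $\mathrm{BL}(\pi)$, then the compression is $\eta$-lossless.*

**Proof.** Put $A=\gamma S^*\Pi S$. The ridge regression formula gives
$$R_V(t)=\min_{b\in V}\{\|\varphi_t-S^*b\|^2+\sigma^2|b|^2\}=\langle\varphi_t,(\mathrm{Id}+A)^{-1}\varphi_t\rangle,$$
which proves (i). If $\mu_i$ are the nonzero eigenvalues of $A$, with orthonormal eigenfunctions $e_i$, then
$$1-R_V(t)=\sum_i\frac{\mu_i}{1+\mu_i}\,e_i(t)^2 .$$
Integration proves (ii).

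For (iii), write $b=b_0+b_1$ with $b_0\in V$ and $b_1\perp V$. Then $|b_1\cdot Sf|\le\sigma|b_1|\sqrt{\eta Q_V(f)}$. By the Riesz theorem there is $g\in\mathrm{BL}(\pi)$ such that, for all $f$,
$$b_1\cdot Sf=\langle g,f\rangle+\gamma\,\Pi Sg\cdot Sf,\qquad Q_V(g)\le\eta\sigma^2|b_1|^2 .$$
Put $b'=b_0+\gamma\Pi Sg$ and $\beta=b\cdot Sf-\theta$. The root mean square error of $b'\cdot y$ is the Euclidean length of
$$(\beta,\ \sigma b_0)+(-\langle g,f\rangle,\ \sqrt\gamma\,\Pi Sg).$$
For $f\in\mathcal B$ this is at most
$$(\beta^2+\sigma^2|b_0|^2)^{1/2}+\sqrt\eta\,\sigma|b_1|\le\sqrt{1+\eta}\,(\beta^2+\sigma^2|b|^2)^{1/2}.\qquad\square$$

### 3.1. A cardinal expansion adapted to the pattern

We use the following facts from de Branges [8, Theorems 22 and 23]. Consider a Hilbert space of entire functions in which point evaluations are continuous and nonzero. Suppose that the space and its norm are preserved by $f(z)\mapsto\overline{f(\bar z)}$, and by $f(z)\mapsto f(z)(z-\bar\omega)/(z-\omega)$ whenever $\omega$ is a nonreal zero of $f$. Then there is an entire function $\mathcal E$, without real zeros and with $|\mathcal E(z)|>|\mathcal E(\bar z)|$ for $\operatorname{Im}z>0$, such that for real $x\ne t$
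$$K_t(x)=|\mathcal E(x)\mathcal E(t)|\,\frac{\sin(\vartheta(x)-\vartheta(t))}{\pi(x-t)} . \tag{8}$$
Here $\mathcal E=|\mathcal E|e^{-i\vartheta}$ on $\mathbb R$, and $\vartheta$ is continuous and strictly increasing. For every $\alpha\in[0,\pi)$, with at most one exception, the kernels at the points where $\vartheta\equiv\alpha\pmod\pi$ form an orthogonal basis.

These facts apply to the complexification of $\mathrm{BL}(\pi)$ with norm $\sqrt Q$, because $Q(f)$ depends only on the values of $|f|$ on the real line. Fix a nonexceptional $\alpha$ and call the corresponding points $x_k$ *nodes*. The function $B=|\mathcal E|\sin(\vartheta-\alpha)$ extends to an entire function whose zeros are exactly the nodes. By (8), $B(x)/(x-x_k)$ is a nonzero real multiple of $K_{x_k}$. In particular, $B$ has exponential type.

Every $f\in\mathrm{BL}(\pi)$ therefore has an orthogonal expansion, to which we attach a second signal $f^\sharp\in\mathrm{BL}(\pi)$:
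$$f(x)=B(x)\sum_k\frac{\lambda_k}{x-x_k},\qquad f^\sharp(x)=B(x)\sum_k\frac{|\lambda_k|}{x-x_k}. \tag{9}$$
Away from the nodes both series converge absolutely, by the Cauchy–Schwarz inequality. Orthogonality gives $Q(f^\sharp)=Q(f)$.

Put $U=\{t:R(t)<4/5\}$, and write $|U|$ for its length. Using only the $j$-th sample we obtain
$$R(t)\le1-\frac{\varphi_t(t_j)^2}{1+\sigma^2}\le1-\frac2{\pi^2}<\frac45\qquad\text{for }|t-t_j|\le\tfrac12 . \tag{10}$$
Together with Lemma 1(ii), this gives
$$1\le|U|\le5d. \tag{11}$$

**Lemma 2** *The components of $U$ that contain sampling instants contain at most $7|U|$ nodes in total.*

**Proof.** Let $(t,t+\ell)$ be such a component. Then $\ell\ge1$, $K_t(t)=4/5$ and $\|K_t\|\le1$. Apply Jensen's formula and (7) on the circle $|z-t|=e\ell$. They show that $K_t$ has at most $2e\ell+\log(5/4)$ zeros in $|z-t|\le\ell$.

If $x'<x''$ are consecutive nodes in the component, then $\vartheta$ increases by $\pi$ between them. By (8), $K_t$ has a zero in $(x',x'']$. Hence the component contains at most $2e\ell+\log(5/4)+1\le7\ell$ nodes. $\square$

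Denote the nodes counted in Lemma 2 by $\xi_1<\dots<\xi_\nu$, and introduce the following variant of the Marcinkiewicz integral:
$$M(x)=4+4\sum_{i=1}^{\nu-1}\frac{\xi_{i+1}-\xi_i}{\max(|x-\xi_i|,\,|x-\xi_{i+1}|)^2}.$$

**Lemma 3** *There are at most $C|U|$ disjoint intervals, called cells, which contain no nodes and cover all sampling instants that are not nodes. Each cell $I$ satisfies $\int_IM\le1$ and has an associated node $\xi^*$ with the following property. For every node $x_k$, one of the representations*
$$\frac1{x-x_k}=\rho_k(x)\qquad\text{or}\qquad\frac1{x-x_k}=\frac{\rho_k(x)}{x-\xi^*} \tag{12}$$
*holds throughout $I$ with $|\rho_k'|\le M|\rho_k|$.*

**Proof.** The set $Z=\bigcup_j[t_j-\frac14,t_j+\frac14]$ lies in $U$ and has at most $2|U|$ components. Each fraction in the definition of $M$ has integral $4$ over $\mathbb R$. Hence
$$\int_ZM\le4|U|+16\nu\le116|U|.$$
Remove the $\xi_i$ from $Z$, cut at the midpoints between consecutive $\xi_i$, and subdivide further so that $\int_IM\le1$ on each piece. This requires at most $C|U|$ cells.

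By (10), a node outside $\{\xi_i\}$ has distance at least $1/4$ from $Z$. The first representation in (12) applies to it, since $M\ge4$. If $\nu=0$, we are done, with any choice of $\xi^*$.

Otherwise, choose $\xi^*\in\{\xi_i\}$ that is nearest to every point of $I$. For $\xi\in\{\xi_i\}$ put $\rho(x)=(x-\xi^*)/(x-\xi)$. Every point between $\xi^*$ and $\xi$ is within distance $|x-\xi|$ of $x\in I$. Summing the corresponding terms of $M$ gives
$$|\rho'(x)|=\frac{|\xi^*-\xi|}{(x-\xi)^2}\le\frac{M(x)}4 .$$
Thus $\rho$ oscillates by at most $1/4$ on $I$, and either $\rho\ge1/4$ throughout $I$ or $\rho\le1/2$ throughout $I$. In the former case the second representation holds, with $\rho_k=\rho$. In the latter case the first holds, because $1/(x-\xi)=(1-\rho)/(\xi^*-\xi)$. $\square$

### 3.2. The signal on a single cell

Discard the cells containing no sampling instant. On each remaining cell put
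$$|g|_I^2=\sum_{t_j\in I}g(t_j)^2,\qquad\Lambda_I=|f|_I+|f^\sharp|_I .$$
Since $Q(f^\sharp)=Q(f)$,
$$\gamma\sum_I\Lambda_I^2\le4Q(f). \tag{13}$$
The next proof dominates the increments of a signed Cauchy sum by those of a positive one. This device is familiar as the monotonicity principle in the two-weight theory of the Hilbert transform [9].

**Lemma 4** *For each cell $I$ there is $z\in I$, independent of $f$, with the following property. Put*
$$\Phi_1=B,\qquad\Phi_2=(x-z)B,\qquad\Phi_3=\frac{x-z}{x-\xi^*}\,B,\qquad\psi_i=\Phi_i/|\Phi_i|_I,$$
*omitting any $\psi_i$ for which $|\Phi_i|_I=0$. At the sampling instants in $I$, every $f\in\mathrm{BL}(\pi)$ can be written as $f=\sum_ig_i\psi_i$, where*
$$|g_i(x)|\le C\Lambda_I,\qquad|g_i(x)-g_i(x')|\le C\Lambda_I\Big|\int_x^{x'}M\Big|\qquad(x,x'\in I). \tag{14}$$

**Proof.** Let $z$ be a median of the instants in $I$ with respect to the masses $B(t_j)^2$. Thus each of the sets $\{t_j\in I:t_j\le z\}$ and $\{t_j\in I:t_j\ge z\}$ carries at least half of $|B|_I^2$.

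Put $F=f/B$ and $F^\sharp=f^\sharp/B$. By (9), $F^\sharp$ is nonincreasing on $I$. Hence $|F^\sharp|\ge|F^\sharp(z)|$ on one of these two sets, and
$$|F^\sharp(z)|\,|B|_I\le\sqrt2\,|f^\sharp|_I .$$
Formula (9) also gives
$$f(x)=F(z)B(x)-(x-z)B(x)\sum_k\frac{\lambda_k}{(z-x_k)(x-x_k)}. \tag{15}$$
All denominators are positive on $I$, because $I$ contains no node. Therefore
$$H(x):=|(x-z)B(x)|\sum_k\frac{|\lambda_k|}{(z-x_k)(x-x_k)}=|f^\sharp(x)-F^\sharp(z)B(x)|,$$
and so $|H|_I\le3|f^\sharp|_I$.

Put $G_1=F(z)$. Let $G_2$ and $G_3$ be the sums of $-\lambda_k\rho_k(x)/(z-x_k)$ over the nodes assigned to the first and the second representation in (12), respectively. Then (15) reads $f=\sum_iG_i\Phi_i$.

Let $A_1=|F(z)|$, and let $A_2,A_3$ be the sums of the absolute values of the terms of $G_2(z),G_3(z)$. Lemma 3 implies $e^{-1}\le\rho_k(x)/\rho_k(z)\le e$. Consequently, on $I$,
$$|G_i(x)|\le eA_i,\qquad|G_i(x)-G_i(x')|\le eA_i\Big|\int_x^{x'}M\Big|,$$
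$$A_1|\Phi_1|\le|f|+H,\qquad A_2|\Phi_2|+A_3|\Phi_3|\le eH .$$
The last line gives $A_i|\Phi_i|_I\le C\Lambda_I$. It remains to take $g_i=|\Phi_i|_I\,G_i$. $\square$

### 3.3. Proof of Theorem 1

Fix an integer $q\ge1$. Each sampling instant that is a node forms its own block, with weight one. There are at most $7|U|$ such instants.

*Positive weights.* On a cell $I$ take
$$w(x)=\Big(\sum_i\psi_i(x)^2\Big)^{1/2},\qquad w_j=w(t_j).$$
Then $w>0$ on $I$ and $|w|_I^2\le3$. Put $u_i=\psi_i/w\in[-1,1]$. The function $u_i^2$ is a ratio of polynomials of degree at most four. Hence $u_i$ is constant or takes no value more than four times, and its total variation is at most $8$. Therefore
$$\int_I\Big(M+\sum_i|u_i'|\Big)\le25 .$$
Cut $I$ into $q$ intervals on each of which this integral is at most $25/q$. These intervals define the blocks.

By (14), the values of $f/w=\sum_ig_iu_i$ at the instants of one block differ by at most $C\Lambda_I/q$. Thus $f$ can be approximated by a multiple of $w$ on each block, with total error at most $C\Lambda_I/q$ in $|\cdot|_I$. Summing over the cells and using (13), we obtain a grouping with
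$$N\le C_1q|U|,\qquad\Delta\le C_2q^{-2}Q, \tag{16}$$
where $C_1,C_2$ are absolute.

Take $q=\lceil\sqrt{2C_2/\eta}\,\rceil$. Then $\Delta\le\eta Q/2\le Q/2$, so $Q\le 2Q_V$ and $\Delta\le\eta Q_V$. Lemma 1(iii) and (11) prove the first assertion.

*Unit weights.* Let $I$ contain $n_I$ instants. Make a separate block of every instant at which some $|\psi_i|$ exceeds $q^{-1/2}$. There are at most $3q$ of these. At the other instants,
$$0\le\log\big(1+\sqrt{n_I}\,|\psi_i|\big)\le\log\big(1+\sqrt{n_I/q}\big).$$
Each $\psi_i$ is a real entire function of exponential type with only real zeros. By Hadamard's factorization, $\log|\psi_i|$ is concave between zeros. The only possible zero in $I$ is $z$. Hence $I$ splits into at most four intervals on which $\psi_i$ is monotone and does not change sign.

We can therefore use at most $Cq\log(2+n_I/q)$ blocks in $I$ and ensure that, on each block, no $\psi_i$ changes sign and each $\log(1+\sqrt{n_I}|\psi_i|)$ varies by at most $1/q$. For instants $x,x'$ in the same block,
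$$|\psi_i(x)-\psi_i(x')|\le\frac2q\big(|\psi_i(x)|+n_I^{-1/2}\big).$$
At most $q$ further cuts ensure $|\int_x^{x'}M|\le1/q$ as well. By (14),
$$|f(x)-f(x')|\le\frac{C\Lambda_I}q\sum_i\big(|\psi_i(x)|+n_I^{-1/2}\big).$$
Fix one $x'$ in each block and sum the squares over $x$. The error of this blockwise constant approximation is at most $C\Lambda_I/q$ in $|\cdot|_I$. Thus again $\Delta\le Cq^{-2}Q$, and a suitable $q\asymp\eta^{-1/2}$ makes the grouping $\eta$-lossless.

If there are $m\ge1$ cells, concavity bounds the number of blocks in them by $Cmq\log(2+n/(mq))$. Since $mq\le Cd/\sqrt\eta$ and $x\log(2+n/x)$ is increasing, the second assertion follows. $\square$

## 4. LOWER BOUNDS

### 4.1. Proof of Theorem 2

On $U$ we have $R_V\le\frac98\cdot\frac45=\frac9{10}$. Lemma 1(ii) gives $\dim V\ge|U|/10$, so it suffices to prove $d\le C|U|$.

Consider the grouping in (16) with $q\ge q_0=\lceil\sqrt{2C_2}\,\rceil$. The signals whose block sums all vanish form a subspace of codimension at most $C_1q|U|$. On this subspace $\Delta(f)=\gamma|Sf|^2$, and (16) yields
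$$\gamma|Sf|^2\le2C_2q^{-2}\|f\|^2 .$$
By the min-max principle, $\kappa_i\le2C_2q^{-2}$ for $i>C_1q|U|$. As $|U|\ge1$,
$$d\le C_1q_0|U|+\sum_{q\ge q_0}(C_1|U|+1)\,2C_2q^{-2}\le C|U|.\qquad\square$$

### 4.2. The loss inside a cluster

For a finite set $Y\subset\mathbb R$ with mean $\bar x$, put
$$\operatorname{ss}(Y)=\sum_{x\in Y}(x-\bar x)^2=\frac1{2\,\#Y}\sum_{x,x'\in Y}(x-x')^2,$$
and let $\operatorname{ss}(\emptyset)=0$. We identify a block with its set of instants.

**Lemma 5** *Let a grouping be $\eta$-accurate. Suppose that some $g\in\mathrm{BL}(\pi)$ satisfies $g(\zeta)=0$, $g'(\zeta)=1$ and $Q(g)\le16$. Let $X=[\zeta,\zeta+\ell]$, and assume one of the following:*

*(a) the grouping is simple and $\ell\le1/200$;*

*(b) the weights are arbitrary and $\ell\le\sqrt{R(\zeta)}/200$.*

*Then*
$$\gamma\sum_k\operatorname{ss}(J_k\cap X)\le C\eta. \tag{17}$$

**Proof.** Taking $f=K_t$ in Lemma 1(i) gives $R_V(t)\ge R(t)+\Delta(K_t)$. Hence
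$$\Delta(K_t)\le\eta R(t)\le\eta\qquad(t\in\mathbb R).$$
In particular, $u=K_\zeta/\sqrt{R(\zeta)}$ satisfies $Q(u)=1$ and $\Delta(u)\le\eta$.

Let $\dot K$ represent the functional $f\mapsto f'(\zeta)$ with respect to $Q$, so that $\dot K(t_j)=K_{t_j}'(\zeta)$. For a unit vector $b\perp V$, the function
$$t\mapsto\sqrt\gamma\;b\cdot SK_t=\sqrt\gamma\sum_jb_jK_{t_j}(t)$$
belongs to $\mathrm{BL}(\pi)$ and is bounded by $\sqrt\eta$. Bernstein's inequality bounds its derivative by $\pi\sqrt\eta$. Taking the supremum over $b$, we get $\Delta(\dot K)\le\pi^2\eta$.

The function $v_0=\dot K-u'(\zeta)u$ is $Q$-orthogonal to $K_\zeta$, so $v_0(\zeta)=0$ and $v_0'(\zeta)=Q(v_0)$. Since $Q(g,v_0)=1$, we have $Q(v_0)\ge1/16$. Also $\Delta(v_0)\le4\pi^2\eta$, because $|u'(\zeta)|\le\pi$. Thus $v=v_0/\sqrt{Q(v_0)}$ satisfies
$$Q(v)=1,\qquad v(\zeta)=0,\qquad v'(\zeta)\ge\tfrac14,\qquad\Delta(v)\le C\eta .$$
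In both cases $\ell\le1/200$, so (7) gives $v'\ge1/5$ on $X$.

In case (a), $\Delta(v)/\gamma$ is the sum of squared deviations of $v$ from its block means. It is at least $\frac1{25}\sum_k\operatorname{ss}(J_k\cap X)$, which proves (17).

In case (b), put $u_0=u(\zeta)=\sqrt{R(\zeta)}$ and $\chi=v/u$. By (7), both $|u-u_0|$ and $|v|$ are at most $\pi u_0/200$ on $X$. It follows that, on $X$,
$$\frac{u_0}2\le u\le2u_0,\qquad|\chi|\le\frac1{50},\qquad\chi'=\frac{v'-\chi u'}u\ge\frac1{16u_0}.$$
On a block $J_k$, the vectors $\Pi Su$ and $\Pi Sv$ are multiples of the same weight vector. Choose $\alpha,\beta$ with $\alpha^2+\beta^2=1$ so that $\Pi S(\alpha u+\beta v)$ vanishes on this block. With $Y=J_k\cap X$, the contribution of the block to $(\Delta(u)+\Delta(v))/\gamma$ is at least
$$\sum_{x\in Y}(\alpha u(x)+\beta v(x))^2\ge\frac{u_0^2}4\sum_{x\in Y}(\alpha+\beta\chi(x))^2 .$$
If $|\beta|\ge1/2$, the bound on $\chi'$ shows that this is at least $\operatorname{ss}(Y)/4096$. If $|\beta|<1/2$, then $|\alpha+\beta\chi|\ge1/2$, and it is at least $(\#Y)\,u_0^2/16\ge\operatorname{ss}(Y)$. Summation over the blocks proves (17). $\square$

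### 4.3. Proof of Theorem 3

*Upper bounds.* Let $m=\lceil12T\rceil$. By (7), the Taylor polynomial of $f$ at $T/2$ of degree less than $m$ has error at most
$$\frac{(\pi T/2)^m}{m!}\|f\|\le e^{-m}\|f\|$$
on $[0,T]$. Hence $S$ is within squared Hilbert–Schmidt distance $ne^{-2m}$ of an operator of rank at most $m$. By (6),
$$d\le m+\sum_{i>m}\kappa_i\le m+\gamma ne^{-2m}\le CT .$$
Theorem 1 now gives the upper bounds for $N_{\rm w}$ and $N_{\rm s}$.

For unit weights on a grid of size $h$, (7) gives $\Delta(f)\le\gamma n\pi^2h^2\|f\|^2$. The choice $h=\pi^{-1}\sqrt{\eta/(\gamma n)}$ is therefore $\eta$-lossless. It produces at most $\min\{n,T/h+2\}$ blocks.

*A cluster with several scales.* Given integers $k\ge\eta^{-1/2}$ and $L\ge1$, put
$$\delta=\frac1{1600\sqrt{\gamma kL}},\qquad k_l=4^lk,\qquad P_l=\Big\{2^{-l}\delta\Big(1+\frac i{k_l}\Big):1\le i\le k_l\Big\},$$
and let $P=P_0\cup\dots\cup P_{L-1}$. Then
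$$P\subset(0,2\delta],\qquad\#P=k(4^L-1)/3,\qquad\gamma\sum_{x\in P}x^2\le4\gamma kL\delta^2\le1 .$$
Suppose that a pattern contains $\zeta+P$ and that (17) holds with $\ell=2\delta$. Let $\zeta+P_l$ meet $m_l$ blocks.

A run of $s$ points with spacing $h$ has $\operatorname{ss}=h^2(s^3-s)/12$. Moreover, splitting a set cannot increase the total of $\operatorname{ss}$. By convexity, the left side of (17) is therefore at least
$$\gamma\sum_l\frac{4^{-l}\delta^2}{12k_l^2}\Big(\frac{k_l^3}{m_l^2}-k_l\Big)=\frac cL\sum_l\big(m_l^{-2}-k_l^{-2}\big).$$
Since $k_l^{-2}\le\eta$, we get $L^{-1}\sum_lm_l^{-2}\le C\eta$. Jensen's inequality gives
$$\sum_lm_l\ge c_1L/\sqrt\eta, \tag{18}$$
with an absolute $c_1>0$. Choose $\eta_0\le1/4$ so that $c_1/\sqrt{\eta_0}\ge4$. The cluster then contains at least
$$\sum_l(m_l-1)\ge\frac{c_1L}{2\sqrt\eta} \tag{19}$$
block boundaries.

Condition (a) of Lemma 5 holds for every simple grouping, since $2\delta\le1/800$. For $L=1$, condition (b) holds if some $g_0\in\mathrm{BL}(\pi)$ satisfies
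$$g_0(\zeta)=1,\qquad Q(g_0)\le16\gamma k, \tag{20}$$
because then $R(\zeta)\ge1/(16\gamma k)$.

*Lower bounds for $N_{\rm w}$ and $N_{\rm s}$.* Take $k=\lceil\eta^{-1/2}\rceil\le\frac32\eta^{-1/2}$ and the pattern
$$\bigcup_{0\le i<\lfloor T/2\rfloor}(2i+P).$$
Use $L=1$ for $N_{\rm w}$, and $L=1+\lfloor\log_4(n\sqrt\eta/T)\rfloor$ for $N_{\rm s}$. In both cases the pattern lies in $[0,T]$ and has at most $4^{L-1}T/\sqrt\eta\le n$ points.

Put $g_0(x)=\operatorname{sinc}^2(\pi x/2)$ and $g(x)=xg_0(x)$. Both belong to $\mathrm{BL}(\pi)$. The identities
$$\sum_{i\in\mathbb Z}g_0(x+2i)=1,\qquad g(x)^2=\frac4{\pi^2}\sin^2(\pi x/2)\,g_0(x)$$
give
$$\sum_ig_0(x+2i)^2\le1,\qquad\sum_ig(x+2i)^2\le x^2,\qquad\|g_0\|^2\le2,\qquad\|g\|^2\le1 .$$
After translation to any cluster position $\zeta=2i$, we thus have $Q(g)\le2$ and, when $L=1$, $Q(g_0)\le3\gamma k$. Lemma 5 applies to every cluster. Summing (19) yields $N\ge cTL/\sqrt\eta$, which proves both lower bounds.

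*Lower bound for $N_{\rm u}$.* Take $L=1$ and $k=\lfloor n/2\rfloor$. By (6), $k\ge\eta^{-1/2}$. Use the pattern
$$P\cup\Big\{\frac T2+\frac{iT}{2k}:1\le i\le k\Big\}.$$
With $s=\lfloor T/4\rfloor$, put
$$g_0(x)=\operatorname{sinc}^2\Big(\frac{\pi x}4\Big)\operatorname{sinc}^s\Big(\frac{\pi x}{2s}\Big),\qquad g(x)=xg_0(x).$$
Both functions belong to $\mathrm{BL}(\pi)$ and are bounded in absolute value by
$$\frac4\pi\,\Big|\operatorname{sinc}\frac{\pi x}4\Big|\,\Big|\operatorname{sinc}\frac{\pi x}{2s}\Big|^s .$$
Their squared $L^2$ norms are therefore less than $7$. For $x\ge T/2$, their squares are at most $2e^{-2s}\le2e^2/(\gamma n)$, by (6). On $P$ we use $|g_0|\le1$ and $|g(x)|\le|x|$. Hence
$$Q(g)\le7+e^2+1<16,\qquad Q(g_0)\le7+e^2+\gamma k\le16\gamma k .$$
Thus (20) holds at $\zeta=0$, and Lemma 5 applies for arbitrary weights.

By (18), the set $P\subset(\delta,2\delta]$ must meet at least $c_1/\sqrt\eta\ge4$ blocks. It meets at most $\delta/h+2$ cells of a grid of size $h$. Consequently
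$$h\le C\delta\sqrt\eta\le C\sqrt{\eta/(\gamma n)} .$$
Each grid cell contains at most $1+2kh/T$ of the other $k$ instants. The number of nonempty blocks is therefore at least
$$\frac k{1+2kh/T}\ge c\min\Big\{n,\ \frac{T\sqrt{\gamma n}}{\sqrt\eta}\Big\}.\qquad\square$$
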